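# Reducing On-Policy Temporal Difference Learning to Online Regression at a Polylogarithmic Cost in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend direct preconditioning of the TD update from linear features to arbitrary function classes, for on-policy prediction of an outcome in $[0,1]$. Our main algorithm turns any online regression learner for the differences $f(s')-f(s)$, $f\in\mathcal F$, into a TD learner. On episodes of length at most $H$, the total squared error of its one-step value differences is at most the regression regret for targets of size $O(\log H)$, plus $\mathrm{polylog}(H)$ times a confidence term and a multiscale approximation error. No Markov, mixing or Bellman closure assumption is needed. Monte Carlo regression and LSTD can each lose a factor of order $H$ in this error, even with one feature. For a finite class of $[0,1]$-valued functions that contains the value function, a second algorithm, which enumerates the class, has expected total error $O(\log|\mathcal F|)$ at every horizon. This order is optimal, and the second result also covers optimal stopping.

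## 1. Direct Preconditioning with General Function Classes

Yao et al. (2009) sort linear TD methods by the place where a preconditioner acts. LSTD (Bradtke & Barto, 1996) and its relatives precondition a residual built from all past data. The direct methods precondition only the latest TD update:

$$\theta_{t+1}=\theta_t+\alpha_tP_t^{-1}\delta_t\phi_t. \tag{1}$$

Taking the feature covariance for $P_t$ gives the filter of Choi and Van Roy (2006). Taking an estimate of $-A$, where $A=E[\phi_t(\gamma\phi_{t+1}-\phi_t)^T]$, gives Newton TD, whose asymptotic convergence Yao et al. study.

Our starting point is that (1), with $P_t$ the running sum of the $\phi\phi^T$, is online least squares with the target $\phi_t^T\theta_t+\alpha_t\delta_t$. This description makes sense for any function class. We show that, applied to suitable inputs, it also removes the polynomial dependence on the horizon.

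We use the prediction problem of Sutton (1988). There are $K$ episodes. In each one the learner sees states $s_0,\dots,s_{L-1}$ and announces $\hat V_t\in[0,1]$ after seeing $s_t$. At time $L$ it sees an outcome $z\in[0,1]$. Let $\mathcal H_t$ be a filtration containing all that the learner has seen so far, including earlier episodes, and let $L$ be a stopping time. The *value* is

$$V_t=E[z\mid\mathcal H_t].$$

The process need not be Markov and may change between episodes. A hypothesis $f\in\mathcal F$ is a real function of the state, and we write $f_t=f(s_t)$. For $t\ge L$ we put $\hat V_t=V_t=f_t=z$.

Intermediate rewards fit this model if $s_t$ records the reward collected so far. A continuing problem with discount $\gamma$ and rewards in $[0,1]$ also fits. End the episode with probability $1-\gamma$ at each step, and let $z$ be the last reward. Then $V_t$ is $1-\gamma$ times the usual value.

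For an error sequence $e$, such as $\hat V-V$, define

$$D_j(e)=\sum_{\text{episodes}}\ \sum_{i\ge0}\big(e_{(i+1)2^j}-e_{i2^j}\big)^2. \tag{2}$$

We care most about $D_0$, the total squared error of the TD errors $\hat V_{t+1}-\hat V_t$. At a step where an action is drawn, $V_{t+1}-V_t$ is the advantage of that action. Replacing advantages by TD errors in a policy-improvement objective $\sum_tw_t(V_{t+1}-V_t)$ changes it by at most $\|w\|_2\sqrt{D_0}$, for all weights $w$ at once. For a stationary discounted chain and $e=\theta^T\phi$, the mean contribution of one step to $D_0$ lies between $-\theta^TA\theta$ and twice that amount.

Both classical estimators can do badly in $D_0$. In the two examples below, $L=H\ge4$ is even, $z$ is a fair coin, $\theta=0$ is exact, and $\bar z$ is the mean outcome of $k$ past episodes.

*Example 1 (Monte Carlo regression).* Let $s_t=t$ and $f_t=\frac12+\theta\phi_t$, where $\phi_t$ is 1 for even $t$ and 0 for odd $t$. Least squares on the outcomes gives $\theta=\bar z-\frac12$. The next episode adds $(H-1)/(4k)$ to $D_0$ in expectation.

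*Example 2 (LSTD).* Let the state reveal $z$ from step $H/2+1$ on. Let $f_t=V_t+\theta\phi_t$ with $\phi_t=1-|1-2t/H|$. In each episode $\sum_t\phi_t\delta_t=z-\frac12-2\theta/H$, so LSTD gives $\theta=\frac H2(\bar z-\frac12)$. The next episode adds $H/(4k)$ to $D_0$ in expectation.

*Table 1.* Total error $D_0$ when $\mathcal F$ contains the value function. MTD and RTD are the algorithms of Sections 2 and 3. The MTD rows hold at a fixed confidence, and the others in expectation. The linear MTD row assumes bounded features and weights in $\mathbb R^n$.

| Alg | Class | $D_0$ | Work per step |
|---|---|---|---|
| Monte Carlo | Linear | $\Theta(H\log K)$ in Example 1 | $O(n^2)$ |
| LSTD | Linear | $\Theta(H\log K)$ in Example 2 | $O(n^2)$ |
| *MTD* | Linear | $O(n\log^2H\,\log KH)$ | $O(n^2)$ |
| *MTD* | Any | Regret $+\ O(\log^2H\log\log H)$ | One regression step |
| *RTD* | Finite | $O(\log\lvert\mathcal F\rvert)$ | Root search over sums of $\lvert\mathcal F\rvert$ terms |

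With nonlinear functions, TD(0) can diverge even on-policy (Tsitsiklis & Van Roy, 1997), and the gradient methods of Maei et al. (2009) guarantee only local solutions. Global guarantees for general classes are known under approximate Bellman closure (Antos et al., 2008). Without closure, they are known for a tournament whose error is polynomial in the horizon (Xie & Jiang, 2021). These last two works allow off-policy data, which we do not.

Worst-case analyses of TD (Schapire & Warmuth, 1996; Forster & Warmuth, 2003; Sun & Bagnell, 2015) bound the error of the predictions themselves. Sharp finite-sample results for linear features (Li et al., 2021; Mou et al., 2021) use independent or mixing data, and their leading term is the asymptotic error of LSTD.

Closest in purpose are Cheikhi and Russo (2023), who show that tabular TD estimates value differences with an error governed by a crossing time rather than by the horizon. Jia et al. (2025) show that outcomes can replace stepwise supervision at a polynomial cost in the horizon. Foster et al. (2024) obtain horizon-free bounds for imitation learning from a likelihood model, which a value class does not supply. We know of no earlier bound on $D_0$ for general value classes that is subpolynomial in $H$.

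## 2. The Midpoint TD Algorithm

Let $H=2^J$, $\ell=J+1$ and $\alpha=6\ell$. The midpoint TD algorithm (MTD) keeps one copy of an online regression learner for each *level* $j=0,\dots,J$.

A step $t\ge1$ has level $j$ if $t$ is an odd multiple of $2^j$. It is then the midpoint of $t^-=t-2^j$ and $t^+=t+2^j$. Step 0 has level $J$ and $t^+=H$. Its $t^-$ is a blank step, at which $\hat V$ and every hypothesis equal zero.

At a step $t<L$, the learner of that level receives the pair $(s_{t^-},s_t)$ and returns a number $p_t$. MTD predicts

$$\hat V_t=\mathrm{clip}_{[0,1]}\big(\hat V_{t^-}+p_t\big). \tag{3}$$

At time $\min(t^+,L)$, that learner is given the target

$$y_t=\hat V_t-\hat V_{t^-}+\alpha\big(\hat V_{t^+}-\hat V_t\big). \tag{4}$$

Each target arrives before the same learner is queried again, and $|y_t|\le\alpha$. Each step causes one prediction and one update, and only $\ell$ past states need to be stored.

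Regression on value differences goes back at least to Bertsekas (1997). The order of the levels is that of Lévy's construction of Brownian motion. Choosing a gain proportional to the number of levels, so that errors grow by $1+O(1/\ell)$ per level, follows the step-size idea of Jin et al. (2018).

The analysis rests on two assumptions.

**(A1)** Every episode has length $L\le H$.

**(A2)** For each $f\in\mathcal F$ there is a number $R(f)\ge0$ with the following property. On every sequence of at most $KH$ pairs $(x_i,x_i')$ and targets $y_i\in[-\alpha,\alpha]$, the predictions $p_i$ of the regression learner satisfy

$$\sum_i(p_i-y_i)^2\le\sum_i\big(f(x_i')-f(x_i)-y_i\big)^2+R(f).$$

We use (A1) only on the realized path. If it can fail, its failure probability is added to $\varepsilon$ below. For a discounted problem this adds at most $K\gamma^H$.

(A2) is the usual regret guarantee. We use two learners that satisfy it, both analyzed in Vovk (2001) for targets in $[-Y,Y]$. The aggregating algorithm has regret at most $2Y^2\log|\mathcal F|$ against a finite class. Online ridge regression with penalty $\lambda$, inputs $\psi_i$ and predictions clipped to $[-Y,Y]$ has regret against $\theta$ at most

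$$\lambda\|\theta\|^2+4Y^2\log\det\Big(I+\lambda^{-1}\sum_i\psi_i\psi_i^T\Big).$$

**Theorem 1** (Reduction to regression)**.** *Assume (A1)–(A2), and fix $f\in\mathcal F$ and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, MTD satisfies*

$$\max_{0\le j\le J}D_j(\hat V-V)\ \le\ R(f)+26\,\ell\sum_{j=0}^JD_j(f-V)+12\,\ell^2\log\frac{\ell}{\varepsilon}. \tag{5}$$

*Proof.* Put $g=\hat V-f$ and $m=f-V$. Both vanish for $t\ge L$, and $g$ vanishes at the blank step. Fix a level $j$. Unmarked sums run over all steps $t<L$ of that level in all episodes. For such a step let

$$a=g_t-g_{t^-},\qquad b=g_{t^+}-g_t,\qquad \delta=\hat V_{t^+}-\hat V_t,\qquad \xi=V_{t^+}-V_t.$$

Then

$$\delta=b+(m_{t^+}-m_t)+\xi,\qquad \sum a^2\le D_j(g),\qquad \sum(m_{t^+}-m_t)^2\le D_j(m). \tag{6}$$

*Adjacent levels.* Let $j<J$. Splitting an increment $a+b$ into its two halves changes the sum of squares by $a^2+b^2-(a+b)^2=-2ab$. If the midpoint is at or after $L$, the second half is zero and nothing changes. Hence $D_j(g)-D_{j+1}(g)=-2\sum ab$.

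For $j=J$ we have $b=-a=-g_0$, so $-2\sum ab=2D_J(g)$. With the convention $D_{J+1}(g)=0$, every level therefore satisfies

$$D_j(g)\le D_{j+1}(g)-2\sum ab. \tag{7}$$

*The regret bound.* Let $\tilde p=\hat V_t-\hat V_{t^-}$, so that $y_t=\tilde p+\alpha\delta$. If $p_t>\tilde p$, then (3) forces $\hat V_t=1$. In that case $\delta\le0$ and $y_t\le\tilde p<p_t$. The case $p_t<\tilde p$ is symmetric. Thus $(\tilde p-y_t)^2\le(p_t-y_t)^2$ always.

Since $y_t-(f_t-f_{t^-})=a+\alpha\delta$, assumption (A2) gives

$$\sum\big[\alpha^2\delta^2-(a+\alpha\delta)^2\big]\le R(f).$$

Expanding the square,

$$-2\sum a\delta\le\frac{R(f)}\alpha+\frac1\alpha\sum a^2. \tag{8}$$

*Noise and approximation error.* Both $a$ and the event $\{t<L\}$ are $\mathcal H_t$-measurable. Given $\mathcal H_t$, the variable $\xi$ has mean zero and lies in an interval of length one. It is determined before the next step of level $j$. By Hoeffding's lemma, $\exp\sum(\kappa a\xi-\kappa^2a^2/8)$ has expectation at most one for each fixed $\kappa$.

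Take $\kappa=4/\alpha$, and apply Markov's inequality and a union bound. With probability at least $1-\varepsilon$, all $\ell$ levels satisfy

$$2\sum a\xi\le\frac1\alpha\sum a^2+\frac\alpha2\log\frac\ell\varepsilon. \tag{9}$$

We also have, on every path,

$$2\sum a(m_{t^+}-m_t)\le\frac1\alpha\sum a^2+\alpha D_j(m). \tag{10}$$

*The recursion.* By (6), $-2ab=-2a\delta+2a\xi+2a(m_{t^+}-m_t)$. Substituting (8)–(10) into (7) yields

$$\Big(1-\frac3\alpha\Big)D_j(g)\le D_{j+1}(g)+\frac{R(f)}\alpha+\alpha D_j(m)+\frac\alpha2\log\frac\ell\varepsilon.$$

Since $\alpha=6\ell$, we have $(1-3/\alpha)^\ell\ge\frac12$. Iterating down from level $J$ gives, for every $j$,

$$D_j(g)\le\frac{R(f)}3+12\,\ell\sum_{i=0}^JD_i(m)+6\,\ell^2\log\frac\ell\varepsilon.$$

Finally, $D_j(\hat V-V)\le2D_j(g)+2D_j(m)$, which gives (5). $\square$

**Corollary 1** (Three classes)**.** *Assume (A1), and suppose that $V_t=f^*(s_t)$ for some $f^*\in\mathcal F$. With a suitable regression learner and probability at least $1-\varepsilon$, MTD has $\max_jD_j(\hat V-V)=O\big(\ell^2(C+\log(\ell/\varepsilon))\big)$ in each of the following cases.*

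1. *$\mathcal F$ is a finite class of $[0,1]$-valued functions, and $C=\log|\mathcal F|$.*
2. *$\mathcal F$ is a class of $[0,1]$-valued functions, and $C$ is the logarithm of its covering number in the supremum norm at radius $(KH)^{-1/2}$.*
3. *$\mathcal F=\{c+\theta^T\phi:\theta\in\mathbb R^n,\ \|\theta\|\le\Theta\}$, where $c$ is a known $[0,1]$-valued function and $\|\phi\|\le B$. Here $C=1+n\log(1+4B^2\Theta^2KH/n)$, and the amortized time per step is $O(n^2)$.*

*Proof.* For case 1, use the aggregating algorithm with $Y=\alpha$.

For case 2, run it on a cover of radius $r=(KH)^{-1/2}$. The element $f$ nearest to $f^*$ has $\sum_jD_j(f-V)\le\sum_j4r^2KH2^{-j}\le8$.

For case 3, subtract the known increment of $c$ from each target and add it back to each prediction. Use clipped ridge regression with $\psi_t=\phi(s_t)-\phi(s_{t^-})$, $Y=\alpha+1$ and $\lambda=\Theta^{-2}$. Since $\|\psi_t\|\le2B$, the log-determinant is at most $n\log(1+4B^2\Theta^2KH/n)$. $\square$

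In case 3, whenever no clipping occurs, the update at each level is

$$P\leftarrow P+\psi_t\psi_t^T,\qquad \theta\leftarrow\theta+\alpha P^{-1}\big(\hat V_{t^+}-\hat V_t\big)\psi_t.$$

This is (1), with feature differences in place of features. The bound involves neither a mixing time nor the smallest eigenvalue of any matrix.

Theorem 1 also controls differences over intervals chosen in hindsight. Let $\mathrm{var}(e)$ be the sum over episodes of $\max\sum_i(e_{t_{i+1}}-e_{t_i})^2$, where the maximum is over increasing sequences of times in $[0,H]$. Since $e_H=0$, this dominates the sum over episodes of $\max_te_t^2$.

**Corollary 2** (All intervals at once)**.** *Under the conditions of Theorem 1, with probability at least $1-\varepsilon$,*

$$\mathrm{var}(\hat V-V)\le2\ell^2R(f)+52\,\ell^4\,\mathrm{var}(f-V)+24\,\ell^4\log\frac\ell\varepsilon.$$

*Proof.* Each interval splits into at most $2\ell$ dyadic intervals, and nonoverlapping intervals use different pieces. By Cauchy–Schwarz, $\mathrm{var}(e)\le2\ell\sum_jD_j(e)$. Conversely, $D_j(e)\le\mathrm{var}(e)$ for every $j$. Now apply (5). $\square$

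No algorithm can satisfy (5) with $D_0(f-V)$ alone as the approximation error. To see this, let $L=H\ge2$, let $z$ be a fair coin, let $s_0$ be constant, and let $s_t=(t,z)$ for $t\ge1$. The class has two hypotheses, both equal to $\frac12$ at $t=0$. The first jumps to $z$ at $t=1$, and the second moves linearly to $z$ over the $H$ steps.

If $\mathcal H_0$ does not contain $z$, the first hypothesis is exact. If $\mathcal H_0$ contains $z$, hidden from the learner, the second has $D_0(f-V)=K/(4H)$. The learner sees the same data in both cases, but $V_1-V_0$ is $z-\frac12$ in one and $0$ in the other. Its expected $D_0$ is therefore at least $K/16$ in one of them.

We do not know whether the powers of $\ell$ in (5) are optimal. Note also that $\hat V_t$ depends on the episode so far, and need not agree with any single member of $\mathcal F$.

## 3. The Running-Maximum TD Algorithm

When a countable class contains the value function, the horizon can be removed entirely if computation is ignored. We prove this for a more general problem, optimal stopping, in which there is no Monte Carlo target to regress on.

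At each step $1\le t<L$ the learner also sees a stopping payoff $Z_t\in[0,1]$. We write $Z_t=-1$ when stopping is not offered, and $Z_L=-1$. Whole episodes are observed, as in simulation-based option pricing. The TD error is

$$\delta_t=\max(Z_{t+1},\hat V_{t+1})-\hat V_t.$$

The running-maximum TD algorithm (RTD) keeps a weight $W(f)$ for each hypothesis, initially a prior probability $\pi(f)$. Write $u_t=f_t-\hat V_t$. For $t\ge1$, let $\beta_t\in[0,1]$ be a slope satisfying

$$\max(Z_t,f_t)-\max(Z_t,\hat V_t)=\beta_tu_t.$$

Each hypothesis has two traces, which start each episode at zero, and a coefficient $a_t$:

$$M_t^+=\max(u_t,\beta_tM_{t-1}^+),\qquad M_t^-=\max(-u_t,\beta_tM_{t-1}^-),\qquad a_t=u_t+M_t^+-M_t^-. \tag{11}$$

Without stopping options $\beta_t=1$, and the traces are running maxima. The weights carry over between episodes and follow

$$W_{t+1}(f)=W_t(f)\big(1+\eta\,a_t(f)\,\delta_t\big),\qquad \eta=\tfrac1{32}. \tag{12}$$

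It remains to choose $\hat V_t$. Each candidate $v\in[0,1]$ for $\hat V_t$ determines $W_t$ and $a_t$, and hence the number $\Psi_t=\sum_fW_t(f)a_t(f)$. If $f_t\ne Z_t$, the slope $\beta_t$ extends to a continuous function of $v$. If $f_t=Z_t$, it jumps from 0 to 1 at $v=Z_t$, where every slope in $[0,1]$ is valid.

Raise $v$ from 0 to 1, pausing at $v=Z_t$ to raise those slopes from 0 to 1. Along this path $\Psi_t$ is continuous, by dominated convergence. RTD takes the first point at which $\Psi_t\le0$, and takes $v=1$ if there is none.

To see the relation to (1), take linear hypotheses and drop the traces from (11). When $\Psi_t=0$, update (12) moves the weighted mean of $\theta$ by $\eta\,\mathrm{Cov}(\theta)\phi_t\delta_t$. The covariance of the weights thus acts as $P_t^{-1}$.

The form of (12) is that of Cesa-Bianchi et al. (2007), and the choice of $\hat V_t$ is defensive forecasting (Vovk et al., 2005). The traces come from the pathwise Doob inequalities of Acciaio et al. (2013). The variance bound below is the classical argument behind Fefferman's inequality (Garsia, 1973).

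One assumption now replaces (A1)–(A2).

**(A3)** Episodes are almost surely finite, and $\mathcal F$ is a countable class of $[0,1]$-valued functions. For some $f^*\in\mathcal F$, the process $V_t=f_t^*$ satisfies $V_t=E[\max(Z_{t+1},V_{t+1})\mid\mathcal H_t]$ for $t<L$.

Without stopping options, (A3) says that $f^*$ is the value function of Section 1. With them, $f^*$ is the optimal continuation value. Let $\xi_t=\max(Z_{t+1},V_{t+1})-V_t$ be its TD error. In the first case, the total of $(\delta_t-\xi_t)^2$ over all steps is exactly $D_0(\hat V-V)$.

**Theorem 2** (No dependence on the horizon)**.** *Under (A3), for every $K$, RTD satisfies*

$$E\sum_{\text{episodes}}\Big[\sum_{t<L}(\delta_t-\xi_t)^2+\max_{t<L}(\hat V_t-V_t)^2\Big]\le128\log\frac1{\pi(f^*)}.$$

*For a finite class and the uniform prior, the bound is $128\log|\mathcal F|$. Conversely, for every integer $d\ge1$ there is a class of size $2^d$ such that, for every algorithm, the left side is at least $\min(K,d)/2$ on some problem satisfying (A3).*

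*Proof. The total weight cannot increase.* We have $|a_t|\le2$ and $|\delta_t|\le1$, so all factors in (12) are positive. By the choice of $\hat V_t$, one of three cases holds:

- $\Psi_t=0$;
- $\hat V_t=0$ and $\Psi_t\le0$, in which case $\delta_t\ge0$;
- $\hat V_t=1$ and $\Psi_t>0$, in which case $\delta_t\le0$.

The change in total weight, $\eta\Psi_t\delta_t$, is therefore never positive, and $W(f^*)\le1$ throughout. From now on, all quantities refer to $f^*$. Using $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, we obtain

$$\sum_{\text{episodes}}\ \sum_{t<L}\big(\eta a_t\delta_t-\eta^2a_t^2\delta_t^2\big)\le\log\frac1{\pi(f^*)}. \tag{13}$$

*The linear term.* Fix an episode and put

$$Q=\sum_{t<L}(\delta_t-\xi_t)^2,\qquad S_t=\max_{i\le t}|u_i|,\qquad S=S_{L-1}.$$

By the definition of the slopes, $\delta_t-\xi_t=u_t-\beta_{t+1}u_{t+1}$, with $u_L=0$. The identity $2x(x-y)=(x-y)^2+x^2-y^2$ and the bound $\beta_{t+1}\le1$ give

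$$\sum_tu_t(\delta_t-\xi_t)\ge\frac Q2+\frac12\sum_t(u_t^2-u_{t+1}^2)\ge\frac Q2.$$

For the upper trace, note that $M_t^+$ differs from $\beta_tM_{t-1}^+$ only when it equals $u_t$. Summation by parts therefore gives

$$
\begin{aligned}
\sum_tM_t^+(\delta_t-\xi_t)&=\sum_tu_t\big(M_t^+-\beta_tM_{t-1}^+\big)\\
&=\sum_tM_t^+\big(M_t^+-\beta_tM_{t-1}^+\big)\ \ge\ \frac12\sum_t\big[(M_t^+)^2-(\beta_tM_{t-1}^+)^2\big].
\end{aligned}
$$

Each bracket is nonnegative and is at least $(M_t^+)^2-(M_{t-1}^+)^2$. So the last expression is at least $\frac12\max_t(M_t^+)^2$. The same argument applies to $M^-$, with $-u$ in place of $u$. Adding the three bounds,

$$\sum_ta_t(\delta_t-\xi_t)\ge\tfrac12(Q+S^2). \tag{14}$$

*The quadratic term.* Since $|a_t|\le2S_t\le2$,

$$\sum_ta_t^2\delta_t^2\le8Q+8\sum_tS_t^2\xi_t^2. \tag{15}$$

Let $U_{t+1}=\max(Z_{t+1},V_{t+1})$. It has conditional mean $V_t$ and satisfies $V_{t+1}\le U_{t+1}\le1$. Hence

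$$E[\xi_t^2\mid\mathcal H_t]=E[(1-U_{t+1})^2\mid\mathcal H_t]-(1-V_t)^2\le E[(1-V_{t+1})^2\mid\mathcal H_t]-(1-V_t)^2.$$

This telescopes, so $E[\sum_{t\ge i}\xi_t^2\mid\mathcal H_i]\le1$ for every $i$. The process $S_i$ is adapted and nondecreasing. With $S_{-1}=0$, it follows that

$$E\sum_tS_t^2\xi_t^2=E\sum_i(S_i^2-S_{i-1}^2)\sum_{t\ge i}\xi_t^2\le E\,S^2. \tag{16}$$

Also, $\sum_ta_t\xi_t$ is the limit of an $L^2$-bounded martingale, so it has mean zero.

*The upper bound.* Substitute (14) and (15) into (13), and move the terms $a_t\xi_t$ and $S_t^2\xi_t^2$ to the right side, which is then integrable. Taking expectations and using (16) gives

$$\Big(\frac\eta2-8\eta^2\Big)\,E\sum_{\text{episodes}}(Q+S^2)\le\log\frac1{\pi(f^*)}.$$

The coefficient on the left equals $1/128$.

*The lower bound.* Let $\mathcal F$ consist of all $\{0,1\}$-valued functions on $d$ states, and draw $f^*$ uniformly from it. Present the states in turn, in episodes of length one with $z=f^*(s_0)$. On each state's first appearance, both terms in the bracket have expectation at least $\frac14$. Averaging over $f^*$ gives the claim. $\square$

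Earlier bounds for regression-based stopping with general classes (Egloff, 2005; Zanger, 2013) grow with the number of exercise dates, although they allow approximation error. Theorem 2 needs an exact hypothesis, and it bounds the error along the whole path of continuation values for any number of dates. We have not found a reduction to regression, like that of Theorem 1, for the stopping problem.
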